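\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\nx}{\mathrm{n}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Wov}{W_{\mathrm{ov}}}
\newcommand{\Wkq}{W_{\mathrm{kq}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Convergence Rates of Training Transformers\\ for Next-token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

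\begin{abstract}
When a one-layer transformer is trained for next-token prediction (NTP) by two-stage
normalized gradient descent, its key-query matrix aligns with a max-margin solution.
Huang, Liang and Yang bounded the alignment error, one minus the cosine, by
$O(\log^2 t/t)$. They assumed that no token is ``confused'' and that the optimal token
is a most frequent token of its sentence. We improve the rate of the same algorithm to
$O(\log^2 t/t^2)$, with explicit constants and for \emph{every} constant step size.
The multiplicity assumption is not needed. Confused tokens are allowed once the first
stage is long enough, and we show that this proviso cannot be dropped. We also identify
the second-order term of the trajectory. The error is $\Theta(\log^2 t/t^2)$ if the
max-margin problem is degenerate and $O(1/t^2)$ otherwise, so the new rate is tight.
The second-order term decides predictions on unseen sentences that the max-margin
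solution leaves tied. Our main technique is to confine the deviation from the
max-margin ray to a product of permutohedra.
\end{abstract}

\section{Introduction}

Large language models are transformers \citep{vaswani} trained by next-token prediction
(NTP) \citep{brown}. Many parameter values fit a given corpus, so the behavior of the
trained model depends on which of them the optimizer selects. For a single attention
layer, the selected key-query matrix often points in the direction of a max-margin
solution \citep{tarzanagh,li}.

\citet{huang} gave a finite-time form of this principle for NTP with the cross-entropy
loss. They train the feed-forward layer and then the attention layer by normalized
gradient descent (NGD). After $t$ attention steps, they bound one minus the cosine
between the key-query matrix and the max-margin solution by $O(\log^2t/t)$. For linear
classifiers on generic data, the same quantity is $O(1/t^2)$ \citep{ji}. The attention
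loss, however, is nonconvex, and token data are far from generic. This raises a first
question.
\begin{center}
{\it What is the true rate at which attention aligns with the max-margin solution?}
\end{center}
The existing guarantees also restrict the data. \citet{huang} exclude confused tokens,
which win in one sentence and lose in another with the same query. Both they and
\citet{wu} require the optimal token to occur at least as often as any other token in
its sentence, so that it already has the largest attention weight at initialization.
This leads to a second question.
\begin{center}
{\it Does training find the max-margin solution whenever that solution exists?}
\end{center}
We answer both questions for the model and algorithm of \citet{huang}.

\begin{itemize}[leftmargin=*]\itemsep=0pt
\item We prove that the key-query matrix stays within distance $O(\log t)$ of the
max-margin ray, for every constant step size. This gives alignment error
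$O(\log^2t/t^2)$ and margin gap $O(\log t/t)$, with explicit constants
(Theorems~\ref{thm:main} and~\ref{thm:loss}).

\item Second, these bounds hold for all token multiplicities and all partial orders.
If there are confused tokens, we require a sufficiently long first stage. Some such
requirement is necessary: for every fixed length there is a five-token dataset on which
directional convergence to the max-margin solution fails (Proposition~\ref{prop:fail}).

\item Third, we show that the component orthogonal to the max-margin solution equals
$U^*\log t+O(\sqrt{\log t})$, where $U^*$ solves a second max-margin problem, and that
it is bounded if $U^*=0$ (Theorem~\ref{thm:second}). Hence our rate is tight. The
matrix $U^*$ also governs predictions on unseen sentences (Corollary~\ref{cor:gen}).
\end{itemize}

\section{Related Work}

Max-margin token selection in attention was identified by \citet{tarzanagh}. For binary
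classification with nearly orthogonal tokens, \citet{vasudeva} proved alignment error
$O(\log^2t/t)$ for NGD. For NTP, \citet{tian} described how a one-layer transformer
composes tokens during training. \citet{li} treated general token-priority graphs,
including cyclic ones. Their global convergence theorem is asymptotic and uses a
log-loss that makes the objective convex.

Two papers are closest to ours. We take the model, the algorithm and the language of
collocations and partial orders from \citet{huang}, whose Theorem~1 we improve. We do
not use their results in our proofs. \citet{wu} analyzed Muon, Adam and Schatten-norm
steepest descent in the same two-stage model, with NGD corresponding to the
Schatten-2 norm. They already allow confused tokens. Under the multiplicity assumption,
a long first stage and small step sizes decaying as $t^{-1/2}$, they obtain margin gap
$O(\log t/\sqrt t)$ for Muon and steepest descent. For NGD we obtain $O(\log t/t)$ with
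any constant step size and no multiplicity assumption.

For linear classifiers, the implicit bias of gradient descent was established by
\citet{soudry}, and faster rates under normalization by \citet{nacson} and \citet{ji}.
The $O(1/t)$ bound of \citet{ji} on the distance between directions, and the matching
lower bound of \citet{wang}, concern nondegenerate data and bounded step sizes.
\citet{soudry} described degenerate data through a hierarchy of max-margin problems.
Our $U^*$ is the second level of that hierarchy, and the proof of
Theorem~\ref{thm:second} adapts their squared-residual potential to steps that do not
shrink.

Our main tool comes from combinatorics. Lemma~\ref{lem:perm} is a real-valued, perturbed
version of the fact that certain chip-moving processes cannot leave a permutohedron
\citep[Lemma~8.2]{galashin}. Related boundedness results are known for greedy edge
orientation \citep{ajtai} and for perceptron cycling \citep{block,harks}. We prove the
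version that we need.

\section{Problem Setup}

{\bf Notations.} We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and
inner product, $e_v$ for the standard basis vectors, $\phi$ for the softmax, and
$a^+=\max\{a,0\}$. The relation $f\asymp g$ means that $f/g$ lies between two positive
constants. Unless stated otherwise, the constants in $\asymp$, $O(\cdot)$ and
$\Theta(\cdot)$ may depend on the dataset and the hyperparameters, but not on $t$.

{\bf Next-token prediction.} The vocabulary is $[K]=\{1,\dots,K\}$, and token $v$ has
embedding $x_v\in\Rb^d$. The dataset has finitely many distinct sentences, each of
length at most $L$ and each with a next token. Sentence $i$ has frequency $\pi_i>0$,
contains $c_{iv}$ copies of token $v$, and ends in the \emph{query} $q_i$. We have
$\sum_i\pi_i=1$, and we set $\pi_{\min}=\min_i\pi_i$.

{\bf One-layer transformer.} Let $X$ be the matrix whose columns are the embeddings of a
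sentence with query $q$. The model outputs the distribution
$\phi\big(\Wov X\phi(X^\top\Wkq x_q)\big)$ on $[K]$. Here $\Wov\in\Rb^{K\times d}$ is the
feed-forward layer and $\Wkq\in\Rb^{d\times d}$ is the key-query matrix.

{\bf Cross-entropy loss.} The loss is $\Lc=\sum_i\pi_i\ell_i$, where $\ell_i$ is the
negative log-probability that the model assigns to the next token of sentence $i$.

\section{Realizable Datasets and the Two-Stage Algorithm}

\subsection{Realizable Datasets}

\begin{assumption}[Realizable dataset]\label{as:data}
There is a bijection $\nx:[K]\to[K]$, the \emph{collocation}, such that every sentence
$i$ contains an \emph{optimal token} $y_i$ whose image $\nx(y_i)$ is the next token.
Write $y_i>_{q_i}v$ for each token $v\ne y_i$ of sentence $i$. For every $q$ the relation
$>_q$ has no cycle, and for some $q$ it is nonempty.
\end{assumption}

In particular $K,L\ge2$, and each $>_q$ generates a partial order. Acyclicity is
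equivalent to the feasibility of the max-margin problem \eqref{eq:svm} below. A token
$v$ is \emph{confused} if $u>_qv>_qu'$ for some $u,u',q$. We measure the imbalance of
multiplicities by
\[
\mu=\max_{i}\max_{v:\,c_{iv}>0}\log\frac{c_{iv}}{c_{iy_i}}\in[0,\log L].
\]
\citet{huang} assume that no token is confused and that $\mu=0$.

A dataset is \emph{prefix-closed} if every nonempty proper prefix of a training sentence
is a training sentence, whose next token is the token that follows it. Our theorems do
not require this property. For prefix-closed data, excluding confused tokens is a severe
restriction: all relations $y>_qv$ with a given query then have the same $y$
(Appendix~\ref{app:tight}).

\begin{example}\label{ex:four}
Let $K=4$ and let $\nx$ be the cycle $1\to2\to3\to4\to1$. Take as samples all proper
prefixes of the strings $12342$, $344$, $23$ and $41$, each with the token that follows
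it. Under query $4$, the sentence $1234$ gives $1>_42$, $1>_43$ and $1>_44$, while the
sentence $34$ gives $3>_44$. The dataset is realizable and prefix-closed, and token $3$
is confused.
\end{example}

\subsection{Training Algorithm}

We study Algorithm~1 of \citet{huang} without modification. Both matrices start at zero.
Stage~1 makes $T\ge1$ NGD steps of length $\eta_0>0$ on the collocation loss
\[
\Lc_0(\Wov)=-\sum_{v\in[K]}\log[\phi(\Wov x_v)]_{\nx(v)}.
\]
Stage~2 freezes $\Wov^{(T)}$ and, with step size $\eta>0$, iterates
\[
\Wkq^{(t+1)}=\Wkq^{(t)}-\eta\,
\frac{\nabla_{\Wkq}\Lc(\Wov^{(T)},\Wkq^{(t)})}{\|\nabla_{\Wkq}\Lc(\Wov^{(T)},\Wkq^{(t)})\|}.
\]
The denominator never vanishes, by Lemma~\ref{lem:step}.

\section{Training Dynamics of the Transformer}

We keep the embedding assumption of \citet{huang} and \citet{wu}.

\begin{assumption}\label{as:orth}
The embeddings $x_1,\dots,x_K$ are orthonormal.
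\end{assumption}

\subsection{Convergence of Training $\Wov$}

By symmetry, stage~1 has a closed form. \citet{wu} made the same observation for Muon.

\begin{proposition}\label{prop:ov}
Under Assumptions~\ref{as:data} and~\ref{as:orth}, we have
$\Wov^{(T)}x_v=\Delta\,(e_{\nx(v)}-\mathbf 1/K)$ for every $v$, where
$\Delta=\eta_0T/\sqrt{K-1}$.
\end{proposition}

\subsection{Convergence of Training $\Wkq$}

All stage-2 gradients lie in the span of the orthonormal matrices $x_vx_q^\top$. We
therefore identify $\Wkq^{(t)}$ isometrically with the $K\times K$ matrix $W_t$ of scores
$W_t(v,q)=x_v^\top\Wkq^{(t)}x_q$, and we write $\Lc(W)$ for the stage-2 loss.

For $u\ne v$, we call $Z^q_{uv}=(e_u-e_v)e_q^\top$ the \emph{transfer} with source $v$
and destination $u$ in column $q$. It has norm $\sqrt2$. We call it an \emph{edge} if
$u>_qv$, and we let $\Ec$ be the set of edges. The margin and the max-margin solution
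are
\begin{equation}\label{eq:svm}
m(W)=\min_{Z\in\Ec}\ip ZW,\qquad W^*=\arg\min\{\|W\|:m(W)\ge1\}.
\end{equation}
We wish to bound the alignment error
\[
\err_t=1-\Big\langle\frac{W_t}{\|W_t\|},\frac{W^*}{\|W^*\|}\Big\rangle .
\]
The bound involves the constants
\[
\kappa=\log\frac{4K^3L^2}{\pi_{\min}}+2\eta,\qquad
V=6K^2(\mu+\eta+K^{-3}),\qquad
\Lambda=6K\kappa+KV,\qquad
M=K^8e^{2KV}\Lambda .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:orth} hold, and let $\eta>0$ be arbitrary.
Suppose that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]\itemsep=0pt
\item no token is confused and $\mu=0$;
\item no token is confused;
\item $\Delta\ge56M$.
\end{enumerate}
Set $(C_0,t_0)=(\kappa,0)$ in case \textup{(a)} and $(C_0,t_0)=(\Lambda,M/\eta)$ in cases
\textup{(b)} and \textup{(c)}. Then for every $t\ge0$,
\[
\min_{s\ge0}\|W_t-sW^*\|\le\rho_t:=\frac{K^2}{2}\big(C_0+\log(1+\eta t)\big).
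\]
Moreover, for every $t>t_0$,
\[
\frac{\eta(t-t_0)}{\sqrt2\,\|W^*\|}\le\|W_t\|\le\eta t
\qquad\text{and}\qquad
\err_t\le\frac{K^4\|W^*\|^2\big(C_0+\log(1+\eta t)\big)^2}{2\eta^2(t-t_0)^2}.
\]
\end{theorem}

Case (a) covers the setting of \citet{huang}, whose bound for $N$ distinct sentences is
$54NL^4\|W^*\|^4\log^2t/(\eta t)$. In this case our bound has no burn-in and does not
depend on $T$. Case (c) covers every realizable dataset. The radius $\rho_t$ is
polynomial in all three cases. The quantity $M$, which controls the burn-in and the
length of stage~1, is at most an absolute constant times $K^9\kappa$ when $\mu=0$ and
$\eta\le K^{-3}$. In general it is exponential in $K^3(\mu+\eta)$.

\begin{theorem}[Margin and loss convergence]\label{thm:loss}
Under the conditions of Theorem~\ref{thm:main}, for every $t>t_0$,
\begin{align*}
0&\le\frac1{\|W^*\|}-\frac{m(W_t)}{\|W_t\|}\le\frac{3\rho_t}{\|W_t\|}
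   =O\Big(\frac{\log t}{t}\Big),\\
0&\le\Lc(W_t)-\log\big(1+(K-1)e^{-\Delta}\big)
   \le2\Delta L\exp\Big(3\rho_t-\frac{\eta(t-t_0)}{\sqrt2\,\|W^*\|^2}\Big).
\end{align*}
\end{theorem}

The exponential rate $\eta/(\sqrt2\|W^*\|^2)$ replaces the rate $\eta/(4L\|W^*\|^2)$ in
Theorem~2 of \citet{huang}.

\subsection{Tightness of Theorem~\ref{thm:main}}

Call an edge $Z$ \emph{tight} if $\ip Z{W^*}=1$. By the KKT conditions,
\begin{equation}\label{eq:kkt}
W^*=\sum_{Z\text{ tight}}\alpha_ZZ\qquad\text{for some }\alpha_Z\ge0 .
\end{equation}
Let $\Ec_1$ be the set of edges that have $\alpha_Z>0$ in at least one such
representation, and let $\Ec_2$ be the set of the other tight edges. The problem
\eqref{eq:svm} is \emph{degenerate} if $\Ec_2\ne\emptyset$. Define
\begin{equation}\label{eq:U}
U^*=\arg\min\big\{\|U\|:\ip ZU=0\text{ for }Z\in\Ec_1,\ \ip ZU\ge1\text{ for }Z\in\Ec_2\big\}.
\end{equation}

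\begin{theorem}\label{thm:second}
Assume the conditions of Theorem~\ref{thm:main}, and let $W_t^\perp$ be the component of
$W_t$ orthogonal to $W^*$. Then \eqref{eq:U} is feasible, and the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]\itemsep=0pt
\item If $\Ec_2=\emptyset$, then $\|W_t^\perp\|=O(1)$ and $\err_t=O(1/t^2)$.
\item If $\Ec_2\ne\emptyset$, then $\|W_t^\perp-U^*\log t\|=O(\sqrt{\log t})$ and
\[
\err_t=(1+o(1))\,\frac{\|U^*\|^2\log^2t}{2\|W_t\|^2}=\Theta\Big(\frac{\log^2t}{t^2}\Big).
\]
\end{enumerate}
\end{theorem}

Both alternatives occur, and the rate in the first cannot be improved either.

\begin{proposition}\label{prop:tight}
Let Assumptions~\ref{as:data} and~\ref{as:orth} hold.
\begin{enumerate}[label=\textup{(\roman*)}]\itemsep=0pt
\item Every prefix-closed dataset without confused tokens is nondegenerate, so that
$\err_t=O(1/t^2)$. For one such dataset with $\mu=0$, we have
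$\limsup_t t^2\err_t>0$.
\item Example~\ref{ex:four} is degenerate. There is also a degenerate dataset, not
prefix-closed, in case \textup{(a)} of Theorem~\ref{thm:main}.
\end{enumerate}
\end{proposition}

Finally, a dataset-dependent condition on stage~1 is unavoidable in case (c).

\begin{proposition}\label{prop:fail}
Let Assumption~\ref{as:orth} hold with $K=5$. For all $\eta_0,\eta>0$ and $T\ge1$, there
is a realizable prefix-closed dataset with $\mu=0$ on which $\err_t$ does not tend to
zero.
\end{proposition}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

Each update is a nonnegative combination of transfers. All of them are edges unless some
sentence has an \emph{inversion}, that is, a token that receives more attention than the
optimal one. We follow these transfers directly and never use a decrease of the loss.
This is why the step size may be arbitrary.

{\bf Step 1 (Lemma~\ref{lem:inv}).} Inversions stay bounded. In case (c), while an
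inversion persists, a token loses an appreciable amount of score only when it competes
with a token above it. Induction down the partial order then bounds the whole
displacement. Once inversions are bounded, the transfers whose score gap exceeds the
current margin by $b$ have weight $O(e^{-b})$.

{\bf Step 2 (Lemma~\ref{lem:keep}).} The margin never falls far below a large earlier
value. So inversions disappear permanently once the margin has passed a threshold $D$.

{\bf Step 3 (Lemma~\ref{lem:res}).} We compare $W_t$ with $s_tW^*$, where $s_t$ is the
amount by which the \emph{running maximum} of the margin exceeds $D$. Up to a summable
error, a gradient step moves $W_t-s_tW^*$ only along transfers on which it has gap
$O(\log t)$. By \eqref{eq:kkt}, an increase of $s_t$ moves it along reversed tight edges,
on which its gap is nonpositive. Neither kind of move can leave a product of
permutohedra of size $O(\log t)$.

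\section{Generalization Ability}

Directional convergence determines the prediction on a sentence only when one of its
tokens has the strictly largest score under $W^*$. Theorem~\ref{thm:second} also gives
information about ties.

\begin{corollary}\label{cor:gen}
Assume the conditions of Theorem~\ref{thm:main}. Take any sentence with query $q$, seen
or unseen. Suppose that among its tokens, $y$ is the unique lexicographic maximizer of
$v\mapsto(W^*(v,q),U^*(v,q))$. Then the attention weight of $y$ tends to one, and the
most probable next token is $\nx(y)$ for all large $t$. For any other token $v$ of the
sentence, the ratio of its attention weight to that of $y$ is
\[
e^{-\Theta(t)}\quad\text{if }W^*(v,q)<W^*(y,q),\qquad
t^{\,U^*(v,q)-U^*(y,q)+o(1)}\quad\text{otherwise}.
\]
\end{corollary}

\begin{proof}
Up to an additive constant, the logarithm of the ratio is $W_t(v,q)-W_t(y,q)$. By
Theorems~\ref{thm:main} and~\ref{thm:second},
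$W_t=\Theta(t)\,W^*+U^*\log t+o(\log t)$. The claim about the prediction follows from
Proposition~\ref{prop:ov}.
\end{proof}

\begin{example}[Unseen data in Example~\ref{ex:four}]
The fourth columns of $W^*$ and $U^*$ are $(1,0,0,-1)$ and $(1,-3,1,1)/4$
(Appendix~\ref{app:tight}). Tokens $2$ and $3$ are incomparable under query $4$, and they
tie under $W^*$. Nevertheless, if $\Delta\ge56M$, then on the unseen sentence $234$ the
model gives token $3$ the weight $1-t^{-1+o(1)}$ and predicts $\nx(3)=4$.
\end{example}

\section{Conclusion}

We determined the rate of directional convergence of two-stage NGD for NTP. It is
$\Theta(\log^2t/t^2)$ on degenerate data and $O(1/t^2)$ otherwise. This holds for every
constant step size and, after a long enough first stage, for every realizable dataset.
The analysis still needs orthonormal embeddings and separate training of the two layers.
The constants in Theorem~\ref{thm:second} are not explicit, and we do not know whether
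the exponential factor in $M$ is necessary.

\appendix

\section{Expression of Gradients and Proof of Proposition~\ref{prop:ov}}

\begin{proof}[Proof of Proposition~\ref{prop:ov}]
Let $F=\sum_v(e_{\nx(v)}-\mathbf1/K)x_v^\top$, so that $\|F\|^2=K-1$. For every $a\ge0$,
\[
-\nabla\Lc_0(aF)=\sum_v\big(e_{\nx(v)}-\phi(aFx_v)\big)x_v^\top=\frac{K}{e^a+K-1}\,F .
\]
Hence every step of stage~1 adds $\eta_0F/\sqrt{K-1}$.
\end{proof}

We turn to stage~2. When a sentence $i$ is fixed, we drop its index from $y_i$, $q_i$,
$c_{iv}$ and the two quantities below. The total attention weight of token $v$, and the
predicted probability of $\nx(v)$, are
\[
\varphi_{iv}=\frac{c_ve^{W(v,q)}}{\sum_uc_ue^{W(u,q)}},\qquad
p_{iv}=\frac{e^{\Delta\varphi_v}}{\sum_{u\in[K]}e^{\Delta\varphi_u}} .
\]
Thus $\ell_i=\log\sum_{v\in[K]}e^{\Delta(\varphi_v-\varphi_y)}$. Put
$\epsilon_i=1-\varphi_y$, and note that
\begin{equation}\label{eq:gap}
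1-2\epsilon_i\le\varphi_y-\varphi_v\le1-\epsilon_i\qquad(v\ne y).
\end{equation}
Since $\nabla\varphi_v=\varphi_v(e_v-\varphi)e_q^\top$, we have
\begin{equation}\label{eq:grad}
-\nabla\Lc=\Delta\sum_i\pi_i\sum_{v\ne y_i}p_{iv}G_{iv},\qquad
G_{iv}=\big[\varphi_y(e_y-\varphi)-\varphi_v(e_v-\varphi)\big]e_q^\top .
\end{equation}
Call the pair $(i,v)$ \emph{inverted} if $\varphi_v>\varphi_y$. Expanding the right-hand
sides verifies that
\begin{equation}\label{eq:G}
G_{iv}=
\begin{cases}
\varphi_vZ^q_{yv}+(\varphi_y-\varphi_v)\sum_{u\ne y}\varphi_uZ^q_{yu}
 &\text{if $(i,v)$ is not inverted},\\[2pt]
\varphi_yZ^q_{yv}+(\varphi_v-\varphi_y)\sum_{u\ne v}\varphi_uZ^q_{uv}
 &\text{if $(i,v)$ is inverted}.
\end{cases}
\end{equation}
We discard terms with zero coefficient. Equations \eqref{eq:grad} and \eqref{eq:G} then
write each NGD step as a positive combination of transfers, and we call the coefficients
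in the step their \emph{weights}. The source of each transfer is a non-optimal token of
the sentence that produces it. Pairs that are not inverted produce only edges. Every
column of $W_t$ sums to zero.

Let $a_{iv}$ be the sum of the coefficients in \eqref{eq:G}. Then
\begin{equation}\label{eq:a}
\varphi_y\epsilon_i\le a_{iv}\le1\ \text{ for all pairs},\qquad
\varphi_y\le a_{iv}\le\varphi_v\ \text{ for inverted pairs}.
\end{equation}
We measure inversions by
\[
I(W)=\max_i\max_{v:\,c_{iv}>0}\log(\varphi_{iv}/\varphi_{iy_i})\ge0 .
\]
This function is $\sqrt2$-Lipschitz and satisfies $I(0)=\mu$. It vanishes exactly when
no pair is inverted, and in particular when $m(W)\ge\mu$.

If $I(W)=0$, the coefficient of $Z^q_{yu}$ in $-\nabla\ell_i$ is
\begin{equation}\label{eq:coef}
\Delta\varphi_u\Big(p_u+\sum_{v\ne y}p_v(\varphi_y-\varphi_v)\Big).
\end{equation}
The bracket lies in $[e^{-\Delta}/K,2]$. Also
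$\varphi_u=\varphi_y(c_u/c_y)e^{-\ip{Z^q_{yu}}W}$ with $\varphi_y\in[1/K,1]$. Therefore,
uniformly over all $W$ with $I(W)=0$,
\begin{equation}\label{eq:two}
-\nabla\Lc(W)=\sum_{Z\in\Ec}g_ZZ,\qquad g_Z\asymp e^{-\ip ZW},\qquad
\|\nabla\Lc(W)\|\asymp e^{-m(W)} .
\end{equation}
The lower bound on the norm follows by taking the inner product with $W^*$.

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:loss}}

\subsection{Supporting Lemmas}

We have $\kappa\ge\max\{4,\,3\log K,\,\log L+2\eta\}$. For $x,a,c\ge0$, the bounds
$\log(1+x)\le\sqrt x$ and $a\sqrt x\le(a^2+x)/2$ give
\begin{equation}\label{eq:elem}
x\le a\big(c+\log(1+x)\big)\quad\Longrightarrow\quad x\le2ac+a^2 .
\end{equation}
By acyclicity, for each $q$ there is a bijection $h_q:[K]\to\{0,\dots,K-1\}$ such that
$u>_qv$ implies $h_q(u)>h_q(v)$. For $J\ge0$, define
\[
H_J(v,q)=h_q(v)\,e^{Jh_q(v)},\qquad\Gamma_J=K^2e^{(K-1)J}.
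\]
Then $\|H_J\|\le\Gamma_J$, and $\ip Z{H_J}\ge1$ for every edge $Z$.

\begin{lemma}[One step]\label{lem:step}
Let $I(W)\le J$, and put $A=\sum_i\pi_i\sum_{v\ne y_i}p_{iv}a_{iv}$. Then
$\|\nabla\Lc(W)\|\ge\Delta A/\Gamma_J>0$, and the next iterate $W'$ has the following
properties.
\begin{enumerate}[label=\textup{(\roman*)}]\itemsep=0pt
\item The total weight of the step is at least $\eta/\sqrt2$, and
$\ip{W'-W}{H_J}\ge\eta/\sqrt2$.
\item For every $b\ge\kappa+KJ$, the transfers $Z$ of the step with
$\ip Z{W'}>m(W)^++b$ have total weight at most $\eta e^{\kappa+KJ-b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(i,v)$ is not inverted, then $\ip{G_{iv}}{H_J}\ge a_{iv}$, because $G_{iv}$ consists
of edges. If it is inverted, we use \eqref{eq:grad}, $H_J\ge0$ and
$\varphi_y\ge e^{-J}\varphi_v$ to get
\[
\ip{G_{iv}}{H_J}\ge\varphi_yH_J(y,q)-\varphi_vH_J(v,q)
\ge\varphi_v\big(e^{-J}H_J(y,q)-H_J(v,q)\big)\ge\varphi_v\ge a_{iv}.
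\]
Hence $\ip{-\nabla\Lc}{H_J}\ge\Delta A$. Also $A>0$ by \eqref{eq:a}, since some sentence
has two distinct tokens. This proves the bound on the gradient. It also shows that
$\ip{W'-W}{H_J}$ is at least the total weight $\eta\Delta A/\|\nabla\Lc\|$. That weight
is at least $\eta/\sqrt2$ by the triangle inequality, which proves (i).

For (ii), we first bound $A$ from below. Let $r_i=1-p_{iy_i}$, $r_*=\max_ir_i$ and
$\epsilon_*=\max_i\epsilon_i$. We have
$r_i/(1-r_i)=\sum_{v\ne y}e^{-\Delta(\varphi_y-\varphi_v)}$. By \eqref{eq:gap}, if
$\epsilon_i<\epsilon_*/2$ and $\epsilon_{i'}=\epsilon_*$, then $r_i\le r_{i'}$. So $r_*$
is attained by a sentence with $\epsilon_i\ge\epsilon_*/2$. A sentence that produces an
edge $Z^q_{yv}$ attaining $m(W)$ has
$\epsilon_i\ge c_v/(c_v+c_ye^{m(W)})\ge e^{-m(W)^+}/L$. Since $\varphi_y\ge e^{-J}/K$ in
every sentence, \eqref{eq:a} gives
\begin{equation}\label{eq:A}
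A\ge\frac{\pi_{\min}\,r_*\,e^{-J-m(W)^+}}{2KL}.
\end{equation}

A transfer counted in (ii) satisfies $\ip ZW>m(W)^++b-2\eta\ge J+\log L$. It cannot come
from an inverted pair $(i,v)$, because the transfers of such a pair satisfy
\[
\ip{Z^q_{uv}}W=\log(\varphi_u/\varphi_v)+\log(c_v/c_u)\le J+\log L .
\]
In any other $G_{iv}$, the coefficient of $Z^q_{yu}$ is at most
$2\varphi_u\le2c_ue^{-\ip{Z^q_{yu}}W}$. So the counted coefficients of one $G_{iv}$ sum
to at most $2Le^{-m(W)^+-b+2\eta}$. By \eqref{eq:A}, their total weight in the step is
at most
\[
\frac{\eta\Gamma_J}{A}\cdot r_*\cdot2Le^{-m(W)^+-b+2\eta}
\le\eta\,\frac{4K^3L^2}{\pi_{\min}}\,e^{KJ+2\eta-b}=\eta e^{\kappa+KJ-b}.\qedhere
\]
\end{proof}

For $B\ge4$, consider the permutohedron in $\Rb^K$ whose vertices are the permutations of
$\big(B(k-\frac{K+1}2)\big)_{k=1}^K$. Let $\Pc_B$ be the set of $K\times K$ matrices whose
columns all lie in this permutohedron. It contains $0$. Every $Q\in\Pc_B$ satisfies
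$\|Q\|\le K^2B/\sqrt{12}$, and $|\ip ZQ|\le(K-1)B$ for every transfer $Z$. Hence
\begin{equation}\label{eq:size}
\dist(R,\Pc_B)\le\sqrt2\quad\Longrightarrow\quad
\|R\|\le K^2B/2\ \text{ and }\ |\ip ZR|\le(K-1)B+2 .
\end{equation}

\begin{lemma}[Confinement]\label{lem:perm}
Let $R'=R+\sum_j\lambda_jZ_j$, where the $Z_j$ are transfers and $\lambda_j\ge0$. Then
\[
\dist(R',\Pc_B)\le\dist(R,\Pc_B)+\sqrt2\sum_{j:\ \ip{Z_j}{R'}>B}\lambda_j .
\]
\end{lemma}

\begin{proof}
Let $Q$ and $Q'$ be the projections of $R$ and $R'$ onto $\Pc_B$, and put $N=R'-Q'$. We
may assume $N\ne0$. The point $Q'$ maximizes $\ip N\cdot$ over $\Pc_B$. So column $q$ of
$Q'$ is a convex combination of vertices that maximize the inner product with column $q$
of $N$.

Suppose that $N(u,q)>N(v,q)$. In each such vertex, coordinate $u$ exceeds coordinate $v$,
since otherwise swapping them would increase the inner product. The excess is then at
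least $B$. Thus, for a transfer $Z$, the inequality $\ip ZN>0$ implies
$\ip Z{R'}=\ip Z{Q'}+\ip ZN>B$. Consequently,
\[
\|N\|^2\le\ip N{R'-Q}=\ip N{R-Q}+\sum_j\lambda_j\ip N{Z_j}
\le\|N\|\Big(\|R-Q\|+\sqrt2\sum_{j:\ \ip{Z_j}{R'}>B}\lambda_j\Big).\qedhere
\]
\end{proof}

\subsection{Step 1}

\begin{lemma}[Inversions stay bounded]\label{lem:inv}
In case \textup{(a)}, $I(W_t)=0$ for all $t$. In cases \textup{(b)} and \textup{(c)},
$I(W_t)\le V$ for all $t$.
\end{lemma}

\begin{proof}
{\bf Cases (a) and (b).} Fix $q$, and let $\mathcal N$ be the set of tokens $v$ with
$y>_qv$ for some $y$. Every transfer in column $q$ has its source in $\mathcal N$. Since
no token is confused, $y>_qv$ implies $y\notin\mathcal N$, and hence $W_t(y,q)\ge0$ for
all $t$. For the same reason, a transfer with destination in $\mathcal N$ must come from
an inverted pair.

In case (a), $I(W_0)=0$. As long as no pair is inverted, the scores in $\mathcal N$ do
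not increase and the others do not decrease. So no pair ever becomes inverted.

In case (b), put $\Phi_t=\sum_{v\in\mathcal N}(W_t(v,q)+\mu+\eta)^+$ and
$S=\{v\in\mathcal N:W_{t+1}(v,q)>-\mu-\eta\}$. If $q_i=q$ and $(i,v)$ is inverted at time
$t$, then $W_t(v,q)>-\mu$, and so $v\in S$. Hence every transfer of step $t$ with
destination in $S$ has its source in $S$. It follows that
\[
\Phi_{t+1}=\sum_{v\in S}\big(W_{t+1}(v,q)+\mu+\eta\big)
\le\sum_{v\in S}\big(W_t(v,q)+\mu+\eta\big)\le\Phi_t .
\]
Thus $W_t(v,q)+\mu\le\Phi_0\le K(\mu+\eta)$ for $v\in\mathcal N$, and
$I(W_t)\le K(\mu+\eta)\le V$.

\medskip
{\bf Case (c).} Put $\nu=\mu+\eta+K^{-3}$, so that $V=6K^2\nu$. Put $\Gamma=\Gamma_V$ and
$\sigma=1/(14K^3\Gamma^2)$, and note that $1-\sigma\ge e^{-\nu}$. Call a transfer produced
by sentence $i$ \emph{regular} if its source $v$ satisfies
$\varphi_{iv}\ge e^{-\nu}\varphi_{iy_i}$. We first claim that
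\begin{equation}\label{eq:irr}
\text{if }0<I(W)\le V,\text{ the irregular transfers of the step have weight at most }
\frac{\eta}{7K^3\Gamma}.
\end{equation}
There are three kinds of pairs.
\begin{itemize}[leftmargin=*]\itemsep=0pt
\item An inverted pair produces only regular transfers.
\item If $(1-\sigma)\varphi_y\le\varphi_v\le\varphi_y$, the first term in \eqref{eq:G} is
regular. The other coefficients sum to $(\varphi_y-\varphi_v)\epsilon_i\le\sigma a_{iv}$.
\item If $\varphi_v<(1-\sigma)\varphi_y$, then $\max_u\varphi_u-\varphi_v\ge\sigma/K$. So
$p_{iv}\le e^{-\Delta\sigma/K}\le e^{-4\Lambda}$, because
$\Delta\ge56M\ge56K^4\Gamma^2\Lambda$.
\end{itemize}
By Lemma~\ref{lem:step}, the irregular weight is therefore at most
$\eta\Gamma(\sigma+Ke^{-4\Lambda}/A)$. Since $I(W)>0$, some sentence has a most attended
token $v$ that forms an inverted pair. For this pair $p_{iv}\ge1/K$ and
$a_{iv}\ge e^{-V}/K$. Hence $K/A\le K^3e^V/\pi_{\min}\le e^\Lambda$. Also
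$e^{-3\Lambda}\le\sigma$. So the irregular weight is at most $2\eta\Gamma\sigma$, which
is \eqref{eq:irr}.

Now suppose that $t$ is the first time with $I(W_t)>V$. Let $\tau\le t$ be the smallest
index such that $I(W_j)>\nu$ for all $j\in[\tau,t]$. Since $I(W_0)=\mu<\nu$, we have
$\tau\ge1$ and $I(W_\tau)\le\nu+\sqrt2\eta\le3\nu$. Let $Y_j=W_j-W_\tau$, and let
$\omega_j$ be the total irregular weight in steps $\tau,\dots,j-1$. Then $\omega_\tau=0$.

Suppose that $\omega_j\le\nu$ for some $j\in[\tau,t]$. Fix $q$, and call $k=K-1-h_q(v)$
the depth of $v$. We show by induction on $k$ that
\begin{equation}\label{eq:depth}
Y_{j'}(v,q)\ge-6\nu k\qquad\text{for all }j'\in[\tau,j].
\end{equation}
The token of depth $0$ is never a source, so \eqref{eq:depth} holds for $k=0$. Let
$k\ge1$, and suppose that $v$ is the source of a regular transfer at a time $l\le j$, in
a sentence with optimal token $y$. In that sentence, $\log(\varphi_v/\varphi_y)$ is at
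least $-\nu$ at time $l$ and at most $3\nu$ at time $\tau$. Since $y$ has smaller depth,
\[
Y_l(v,q)\ge Y_l(y,q)-4\nu\ge-6\nu k+2\nu .
\]
Consider the last time in $[\tau,j']$ at which $Y(v,q)\ge-6\nu k+2\nu$. Such a time
exists because $Y_\tau=0$. If it is not $j'$, the next step lowers this entry by at most
$\eta\le\nu$. The later steps up to time $j'$ lower it only through irregular transfers,
hence by at most $\omega_j\le\nu$ in total. This proves \eqref{eq:depth}.

The columns of $Y_j$ sum to zero. By \eqref{eq:depth}, each has $\ell_1$-norm at most
$6\nu K(K-1)$. Therefore $I(W_j)\le3\nu+6\nu K(K-1)\le V$, which forces $j<t$. Moreover,
$\|Y_j\|\le\sqrt KV$, so Lemma~\ref{lem:step}(i) gives
\[
\eta(j+1-\tau)\le\sqrt{2K}\,\Gamma V+\eta\le7K^3\Gamma\nu .
\]
By \eqref{eq:irr}, $\omega_{j+1}\le\nu$. We have shown that $\omega_j\le\nu$ implies both
$j<t$ and $\omega_{j+1}\le\nu$. Induction from $j=\tau$ gives a contradiction.
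\end{proof}

\subsection{Step 2}

We state the next lemma for general sequences, because we use it again in
Appendix~\ref{app:fail}.

\begin{lemma}[The margin is retained]\label{lem:keep}
Let $\kappa'\ge\max\{4,3\log K\}$, and let $X_0,\dots,X_k$ be matrices with $m(X_0)\ge0$.
Suppose that the following hold for every $j<k$:
\begin{enumerate}[label=\textup{(\roman*)}]\itemsep=0pt
\item $m(X_j)\le m(X_0)+1$;
\item $X_{j+1}-X_j$ is a nonnegative combination of edges with total weight at least
$\eta/2$;
\item for every $b\ge\kappa'$, the edges with $\ip Z{X_{j+1}}>m(X_j)^++b$ have total
weight at most $\eta e^{\kappa'-b}$ in this combination.
\end{enumerate}
Then $\eta k\le K^8\kappa'$ and $m(X_k)\ge m(X_0)-(5K-1)\kappa'$.
\end{lemma}

\begin{proof}
Put $x=\eta k$, $b=\kappa'+\log(1+x)$ and $B=b+1$. If an edge satisfies
$\ip Z{X_{j+1}-X_0}>B$, then $\ip Z{X_{j+1}}>m(X_0)+1+b\ge m(X_j)^++b$. So
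Lemma~\ref{lem:perm} and (iii) give
\[
\dist(X_k-X_0,\Pc_B)\le\sqrt2\,x/(1+x)\le\sqrt2 .
\]
By (ii) and \eqref{eq:size}, $x/2\le\ip{X_k-X_0}{H_0}\le K^4B/2$. Now \eqref{eq:elem}
yields $1+x\le1+2K^4(\kappa'+1)+K^8\le K^8\kappa'$. Hence
$B\le\kappa'+8\log K+1+\log\kappa'\le5\kappa'$. By \eqref{eq:size} again,
$m(X_k)\ge m(X_0)-5(K-1)\kappa'-2$, which implies the claim.
\end{proof}

Set $(D,J)=(0,0)$ in case (a), and $(D,J)=(5K\kappa,V)$ in cases (b) and (c). Then
$I(W_t)\le J$ for all $t$, and $D+\kappa+KJ\le C_0$. Define
\[
m_t=m(W_t),\qquad s_t=\Big(\max_{\tau\le t}m_\tau-D\Big)^+ .
\]
Let $t_1=0$ in case (a). In the other cases, let $t_1\le\infty$ be the first time at
which $s_t>0$. We claim that
\begin{equation}\label{eq:noinv}
I(W_t)=0\qquad\text{for all }t\ge t_1 .
\end{equation}
In case (a) this is Lemma~\ref{lem:inv}. Otherwise, let $t\ge t_1$ be the first
counterexample, so that $m_t<\mu\le\kappa$. Let $\tau\le t$ maximize $m_\tau$. Then
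$m_\tau>D$, and so $t_1\le\tau<t$. By Lemma~\ref{lem:step} with $J=0$, the sequence
$W_\tau,\dots,W_t$ satisfies the hypotheses of Lemma~\ref{lem:keep} with
$\kappa'=\kappa$. Thus $m_t>D-(5K-1)\kappa=\kappa$, a contradiction.

\subsection{Step 3}

\begin{lemma}[Distance to the max-margin ray]\label{lem:res}
For all $t\ge0$, we have $\|W_t-s_tW^*\|\le\rho_t$.
\end{lemma}

\begin{proof}
Fix $t$. Put $b=\kappa+KJ+\log(1+\eta t)$ and $B=C_0+\log(1+\eta t)\ge D+b$. Let
$R_\tau=W_\tau-s_\tau W^*$, so that $R_0=0$. For $\tau<t$, we pass from $R_\tau$ to
$R_{\tau+1}$ through the intermediate point $R'=W_{\tau+1}-s_\tau W^*$.

The difference $R'-R_\tau$ is the NGD step. Each of its transfers $Z$ satisfies
\[
\ip Z{s_\tau W^*}\ge s_\tau\ge m_\tau^+-D .
\]
Indeed, either $s_\tau=0$, or $Z$ is an edge by \eqref{eq:noinv}. Hence $\ip Z{R'}>B$
implies $\ip Z{W_{\tau+1}}>m_\tau^++b$. Lemmas~\ref{lem:step}(ii) and~\ref{lem:perm} give
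\[
\dist(R',\Pc_B)\le\dist(R_\tau,\Pc_B)+\frac{\sqrt2\,\eta}{1+\eta t}.
\]

If $s_{\tau+1}=s_\tau$, then $R_{\tau+1}=R'$. Otherwise $s_{\tau+1}=m_{\tau+1}-D$, and
by \eqref{eq:kkt},
\[
R_{\tau+1}=R'+(s_{\tau+1}-s_\tau)\sum_{Z\text{ tight}}\alpha_Z\,(-Z).
\]
Each $-Z$ is a transfer, and $\ip{-Z}{R_{\tau+1}}=s_{\tau+1}-\ip Z{W_{\tau+1}}\le0$. So
Lemma~\ref{lem:perm} gives $\dist(R_{\tau+1},\Pc_B)\le\dist(R',\Pc_B)$.

Summing over $\tau<t$ yields $\dist(R_t,\Pc_B)\le\sqrt2$. By \eqref{eq:size},
$\|R_t\|\le K^2B/2=\rho_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first claim follows from Lemma~\ref{lem:res}, and $\|W_t\|\le\eta t$ is immediate.

We next show that $t_1\le t_0$. This is trivial in case (a). In the other cases, every
$t<t_1$ has $s_t=0$, so
$\eta t/\sqrt2\le\ip{W_t}{H_V}\le\Gamma_V\rho_t$. Thus
$\eta t\le K^2\Gamma_V(\Lambda+\log(1+\eta t))$. By \eqref{eq:elem}, $t_1$ is finite and
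\[
\eta t_1\le\eta+2K^2\Gamma_V\Lambda+K^4\Gamma_V^2\le K^4\Gamma_V^2\Lambda\le M .
\]
Here we used $K^2\Gamma_V\ge16$ and $\Lambda\ge\max\{48,\eta\}$.

Since $m_{t_1}\ge0$, equation \eqref{eq:kkt} gives $\ip{W_{t_1}}{W^*}\ge0$. By
\eqref{eq:noinv}, every later step is a combination of edges with total weight at least
$\eta/\sqrt2$. Hence $\ip{W_t}{W^*}\ge\eta(t-t_0)/\sqrt2$ for $t>t_0$, which gives the
lower bound on $\|W_t\|$. In particular, the angle $\vartheta$ between $W_t$ and $W^*$ is
acute, and
\[
\err_t=1-\cos\vartheta\le\sin^2\vartheta\le\frac{\rho_t^2}{\|W_t\|^2}
\le\frac{2\|W^*\|^2\rho_t^2}{\eta^2(t-t_0)^2}.
\]
This is the stated bound.\qed

\subsection{Proof of Theorem~\ref{thm:loss}}

Lemma~\ref{lem:res} gives $m_t\ge s_t-\sqrt2\rho_t$ and $\|W_t\|\le s_t\|W^*\|+\rho_t$.
Since $\|W^*\|\ge1/\sqrt2$, we obtain
\[
m_t\ge\|W_t\|/\|W^*\|-3\rho_t .
\]
Also $m_t\le\|W_t\|/\|W^*\|$ by the definition of $W^*$. This proves the margin bounds.
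By \eqref{eq:gap},
\[
0\le\ell_i-\log\big(1+(K-1)e^{-\Delta}\big)\le2\Delta\epsilon_i\le2\Delta Le^{-m_t}.
\]
The loss bound follows from the lower bounds on $m_t$ and $\|W_t\|$.\qed

\section{Proof of Theorem~\ref{thm:second} and Proposition~\ref{prop:tight}}

\subsection{Proof of Theorem~\ref{thm:second}}

Throughout, $t$ is large and $c$ denotes a positive constant that may change from line
to line.

{\bf The second max-margin problem.} By averaging representations, choose $\alpha$ in
\eqref{eq:kkt} that is positive on all of $\Ec_1$. Suppose that \eqref{eq:U} is
infeasible. Then the projections of the edges in $\Ec_2$ onto
$(\operatorname{span}\Ec_1)^\perp$ have $0$ in their convex hull, since otherwise a
separating hyperplane would give a feasible point. So some convex combination of $\Ec_2$
lies in $\operatorname{span}\Ec_1$. Adding a small multiple of this linear relation to
$\alpha$ gives a representation \eqref{eq:kkt} that is positive on an edge of $\Ec_2$,
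a contradiction.

Thus $U^*$ exists. It is orthogonal to $W^*$, because $W^*\in\operatorname{span}\Ec_1$.
Its KKT conditions read
\begin{equation}\label{eq:kktU}
U^*=U_1+\sum_{Z\in\Ec_2}\gamma_ZZ,\qquad U_1\in\operatorname{span}\Ec_1,\quad\gamma_Z\ge0,
\end{equation}
where $\gamma_Z>0$ only if $\ip Z{U^*}=1$.

{\bf The weights.} Write $W_t=\bar s_tW^*+W_t^\perp$. By Theorem~\ref{thm:main},
$\bar s_t\ge ct$ and $\|W_t^\perp\|=O(\log t)$. Since $\sum_Z\alpha_Z=\|W^*\|^2$, the
number $\bar s_t$ is the $\alpha$-weighted mean of the $\ip Z{W_t}$. Hence
$m_t\le\bar s_t$. By \eqref{eq:noinv}, \eqref{eq:two} and $\|W_t-W_{t-1}\|=\eta$,
\begin{equation}\label{eq:lam}
W_t-W_{t-1}=\sum_{Z\in\Ec}\lambda_ZZ,\qquad\lambda_Z\asymp e^{m_t-\ip Z{W_t}} .
\end{equation}
An edge that is not tight has $\ip Z{W_t}\ge m_t+ct$, and hence $\lambda_Z=O(e^{-ct})$.

Let $E=\operatorname{span}\Ec_1\cap(W^*)^\perp$ and $Y_t=W_t^\perp-U^*\log t$. Let $P_t$
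be the projection of $Y_t$ onto $E$. For $Z\in\Ec_1$ we have $Z-W^*/\|W^*\|^2\in E$, so
\[
\ip Z{Y_t}=\ip Z{P_t},\qquad\ip Z{W_t}=\bar s_t+\ip Z{P_t}.
\]
For nonzero $P\in E$, the numbers $\ip ZP$ with $Z\in\Ec_1$ are not all zero, and their
$\alpha$-weighted mean is zero. By compactness, their minimum is at most $-c\|P\|$. The
function $(1+x)e^{-x}$ is at most $1$ and tends to $-\infty$ as $x\to-\infty$. So by
\eqref{eq:lam} there is a constant $r>0$ such that
\begin{equation}\label{eq:pull}
\|P_t\|>r\quad\Longrightarrow\quad\sum_{Z\in\Ec_1}\lambda_Z\big(1+\ip Z{P_t}\big)\le0 .
\end{equation}

{\bf The potential.} Let $\mathcal B$ be the closed ball of radius $r$ about $0$ in $E$.
Let $N_t$ be $Y_t$ minus its projection onto $\mathcal B$, and put
$\Psi_t=\|N_t\|^2/2$. Then $N_t\perp W^*$ and $\|N_t\|=O(\log t)$. The function
$\dist(\cdot,\mathcal B)^2/2$ is convex, with gradient $N_t$ at $Y_t$. Writing
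$\xi_Z=\ip Z{N_t}$ and $\delta_t=\log\frac t{t-1}\asymp1/t$, we obtain
\begin{equation}\label{eq:drift}
\Psi_t-\Psi_{t-1}\le\sum_{Z\in\Ec}\lambda_Z\xi_Z-\delta_t\ip{U^*}{N_t}.
\end{equation}
The three classes of edges contribute as follows.
\begin{itemize}[leftmargin=*]\itemsep=0pt
\item Edges that are not tight contribute $O(e^{-ct})$.
\item For $Z\in\Ec_1$, we have $\xi_Z=0$ if $\|P_t\|\le r$, and
$\xi_Z=(1-r/\|P_t\|)\ip Z{P_t}$ otherwise. By \eqref{eq:pull}, these edges together
contribute at most $0$. If $\|P_t\|\ge2r$, they contribute at most
$-\frac12\sum_{Z\in\Ec_1}\lambda_Z$.
\item For $Z\in\Ec_2$, we have
\begin{equation}\label{eq:E2}
\ip Z{W_t}=\bar s_t+\ip Z{U^*}\log t+\xi_Z+O(1).
\end{equation}
Hence $\lambda_Z=O(e^{-\xi_Z}/t)$, and $\lambda_Z\xi_Z\le O(1/t)$.
\end{itemize}
If $\Ec_2=\emptyset$, then $U^*=0$, and \eqref{eq:drift} is at most $O(e^{-ct})$. So
$\Psi_t$ is bounded, and so is $\|W_t^\perp\|$.

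If $\Ec_2\ne\emptyset$, we show that \eqref{eq:drift} is at most $O(1/t)$. Let $Z_0$ be
an edge attaining $m_t$. It is tight, and $\lambda_{Z_0}\ge c$. The last term of
\eqref{eq:drift} is always $O(\log t/t)$.

If $Z_0\in\Ec_2$, then \eqref{eq:E2} and $m_t\le\bar s_t$ give
$\xi_{Z_0}\le-\log t+O(1)$, so $Z_0$ contributes at most $-c$. If $Z_0\in\Ec_1$ and
$\|P_t\|\ge2r$, then $\Ec_1$ contributes at most $-c$. In both situations the right-hand
side of \eqref{eq:drift} is negative.

It remains to treat $Z_0\in\Ec_1$ with $\|P_t\|<2r$. Then $m_t=\bar s_t+O(1)$ and
$\ip{U_1}{N_t}=O(1)$. By \eqref{eq:kktU},
\[
\Psi_t-\Psi_{t-1}\le O(1/t)+\sum_{Z:\,\gamma_Z>0}(\lambda_Z-\gamma_Z\delta_t)\,\xi_Z .
\]
For the edges in this sum, \eqref{eq:lam} and \eqref{eq:E2} give
$\lambda_Z\asymp e^{-\xi_Z}/t$. Each summand is therefore negative when $|\xi_Z|$ exceeds
a constant, and is $O(1/t)$ otherwise.

Summing over $t$ gives $\Psi_t=O(\log t)$, that is, $\|Y_t\|=O(\sqrt{\log t})$. The
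claims about $\err_t$ follow from $\err_t=(1+o(1))\|W_t^\perp\|^2/(2\|W_t\|^2)$ and
$\|W_t\|=\Theta(t)$.\qed

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Call column $q$ a \emph{star} if all its edges have the same destination. If a star has
$k$ edges, then their sum divided by $k+1$ makes each of them tight. By the KKT
conditions, this matrix gives column $q$ of $W^*$. So all edges of a star lie in $\Ec_1$.

{\bf Part (i).} In a prefix-closed dataset, each token of a sentence after the first is
the image under $\nx$ of an earlier token. So the distinct tokens of a sentence starting
with $v$ first appear in the order $v,\nx(v),\nx^2(v),\dots$

Take a sentence with query $q$ and at least two distinct tokens. Cut it at the first
occurrence of $q$ after position one. The resulting training sentence has query $q$, and
its token set has the form $\{q,\nx^{-1}(q),\dots,\nx^{-j}(q)\}$ with at least two
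elements. (If the sentence starts with $q$, this set is the whole cycle of $q$.) These
sets are nested. Let $y$ be the optimal token of a cut sentence with the smallest set.
Then $y>_qv$ for some $v$, and $y$ occurs in every sentence with query $q$ and at least
two distinct tokens. Since $y$ is not confused, it is optimal in all of them. Hence
every column that has an edge is a star, and $\Ec_2=\emptyset$.

For the lower bound, let $K=2$ and let $\nx$ swap the two tokens. Take the sentences
$12$ and $21$, each with its last token optimal, with frequencies $\pi_1\ne\pi_2$, and
add their prefixes. There are two orthogonal edges $Z_1,Z_2$, and $W^*=(Z_1+Z_2)/2$.
Suppose that $t^2\err_t\to0$. Then $W_t^\perp\to0$, so $\ip{Z_1-Z_2}{W_t}\to0$. Since
$m_t\to\infty$, \eqref{eq:coef} shows that the ratio of the weights of $Z_1$ and $Z_2$
tends to $\pi_1/\pi_2\ne1$. The increments of $\ip{Z_1-Z_2}{W_t}$ then do not tend to
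zero, a contradiction.

This example also shows that bounds on $\err_t$, including that of \citet{huang}, must
be allowed to depend on the frequencies. For fixed $t\ge1$, we have
$\err_t\to1-1/\sqrt2$ as $\pi_2/\pi_1\to0$.

{\bf Part (ii).} In Example~\ref{ex:four}, column $1$ has no edge, and columns $2$ and
$3$ are stars. The matrix $Z^4_{13}+Z^4_{34}$ has fourth column $(1,0,0,-1)$. It satisfies
the constraints of that column, and both of its summands are tight. So it gives the
fourth column of $W^*$. The tight edges $Z^4_{12},Z^4_{13},Z^4_{34}$ are linearly
independent, and hence $\Ec_2=\{Z^4_{12}\}$. Solving \eqref{eq:U} gives the fourth column
$(1,-3,1,1)/4$ for $U^*$.

For case (a), take the sentence $134$ with optimal token $1$ and the sentence $24$ with
optimal token $2$. Then $W^*=(Z^4_{13}+Z^4_{24})/2$. All three edges are tight and
linearly independent, so $\Ec_2=\{Z^4_{14}\}$.\qed

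\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Let $\nx$ be the cycle $1\to2\to\dots\to5\to1$. Consider the sentences $(a,a+1,\dots,b)$
with $1\le a\le b\le5$. Let the optimal token be $b$ if $b<5$, and $a$ if $b=5$. Let
$\Dc'$ consist of all these sentences except $12345$, with equal frequencies. Denote its
loss, edges and margin by $\Lc'$, $\Ec'$ and $m'$. Let $\Dc_\delta$ also contain $12345$,
with a frequency that makes its loss proportional to $\Lc'+\delta\ell_0$. Here $\ell_0$
is the loss of $12345$ and $\delta>0$ is a small rational number. Both datasets are
realizable and prefix-closed, with $\mu=0$. All constants below are independent of
$\delta$.

If $\err_t$ does not tend to zero on $\Dc'$, we are done. Otherwise, on $\Dc'$ the margin
is eventually positive, so $\|W_t\|\to\infty$ by Lemma~\ref{lem:step}(i). Hence
$m'(W_t)\to\infty$ on $\Dc'$. We show that convergence then fails on $\Dc_\delta$.

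Write $w_v=W(v,5)$, and let
\[
\Omega=\Big\{W:\ m'(W)\ge0,\ \ 0\le w_1\le1,\ \ \textstyle\sum_vw_v=0\Big\}.
\]
The dataset $\Dc'$ contains the chain $2>_53>_54>_55$. So on $\Omega$ we have
$0\le w_1+4w_2-6m'(W)$, and hence
\begin{equation}\label{eq:w2}
w_1-w_2\le\tfrac54-\tfrac32\,m'(W).
\end{equation}
By \eqref{eq:grad}, $-\nabla\ell_0=\sum_{v\ne2}g_vZ^5_{v2}$, where $g_1\ge0$ and
$|g_v|\le2\Delta\varphi_v\le2\Delta e^{w_v-w_2}$. For $v\ge3$, the transfer $Z^5_{v2}$ is
the negative of an edge in $\Ec'$. By \eqref{eq:two}, the coefficient of that edge in
$-\nabla\Lc'$ is of order $e^{w_v-w_2}$, so for small $\delta$ it absorbs the term
$\delta g_vZ^5_{v2}$. Together with \eqref{eq:w2}, this shows that the step on
$\Dc_\delta$ from any $W\in\Omega$ has the form
\begin{equation}\label{eq:pert}
\sum_{Z\in\Ec'}\lambda_ZZ+\lambda_0Z^5_{12},\qquad
\lambda_Z\asymp e^{m'(W)-\ip ZW},\qquad
0\le\lambda_0=O\big(\delta e^{-m'(W)/2}\big).
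\end{equation}
For small $\delta$, we also have
$\sum_{Z\in\Ec'}\lambda_Z\ge\eta/\sqrt2-\lambda_0\ge\eta/2$.

Suppose that $W_\tau\in\Omega$ and $m'(W_\tau)\ge2$. Consider the times $t\ge\tau$ up to
and including the first exit from $\Omega$, and put $X_t=W_t-W_t(1,5)Z^5_{12}$. Then
$\|X_t-W_t\|=O(1)$ and $m'(X_\tau)\ge0$. No edge of $\Ec'$ involves the entry $(1,5)$, so
$X_{t+1}-X_t=\sum_{Z\in\Ec'}\lambda_ZZ$. By \eqref{eq:pert}, conditions (ii) and (iii) of
Lemma~\ref{lem:keep} hold for $\Ec'$ with some constant $\kappa'$.

Split time into blocks, starting a new block whenever $m'(X_t)$ exceeds its value at the
start of the current block by more than $1$. Lemma~\ref{lem:keep} bounds both the length
of a block and the drop of the margin within it. Hence there are constants $C\ge2$ and
$c>0$ such that
\begin{equation}\label{eq:grow}
m'(W_t)\ge m'(W_\tau)-C+c(t-\tau)
\end{equation}
up to and including the first exit from $\Omega$.

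Choose $\tau$ such that the iterate on $\Dc'$ has $m'(W_\tau)>C+1$. That iterate has
$W_\tau(1,5)=0$. For fixed $\tau$, the iterate on $\Dc_\delta$ converges to it as
$\delta\to0$. Moreover, token $1$ is never a source in column $5$. So for small $\delta$,
the iterate on $\Dc_\delta$ satisfies $m'(W_\tau)\ge C$ and $0\le W_\tau(1,5)\le1/2$.

By \eqref{eq:grow}, $m'(W_t)\ge c(t-\tau)$ up to and including the exit time. By
\eqref{eq:pert}, the total increase of $W_t(1,5)$ over this period is $O(\delta)$. For
small $\delta$, the iterates therefore never leave $\Omega$. Now \eqref{eq:w2} gives
$\ip{Z^5_{12}}{W_t}\to-\infty$, whereas the max-margin solution of $\Dc_\delta$ satisfies
$\ip{Z^5_{12}}{W^*}\ge1$. So $\err_t$ does not tend to zero.\qed

\end{document}
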